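# Minimum distance and the sample complexity of code matrices in low rank approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ubaru, Mazumdar and Saad proposed to compute rank-$k$ approximations of a matrix with $n$ columns by sketching it with $n$ random signed codewords. Their guarantees assume dual distance at least 5. In this paper, we determine how far the ordinary distance of a code can replace that assumption. Consider a binary linear code with $N\ge 2n$ words, dual distance at least 3, and coherence at most a fixed $\eta<1$. Put $q=\lceil(1+\eta)/(2\eta)\rceil$. Up to polylogarithmic factors, we show the following. (i) A length of $k/\epsilon+k^2/N^{1-1/q}$ gives $(1+\epsilon)$ optimal Frobenius error with probability $0.9$. In particular, $k/\epsilon$ suffices for every such code when $n\ge k^2$, although the sketch need not be a low distortion subspace embedding. (ii) For $\eta\ge1/2$, explicit codes show that the term $k^2/\sqrt N$ is necessary. (iii) For every $\eta$, the best bound that does not depend on $N$ is $k/\epsilon+k^{2q/(2q-1)}$. The worst case exponent of $k$ is therefore a step function of the coherence, with values $4/3,\,6/5,\,8/7,\dots$

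## I. Introduction

Randomized algorithms approximate a large matrix $A$ from a sketch $A\Omega$, where $\Omega$ has few columns [2]. Ubaru, Mazumdar and Saad [1] take the rows of $\Omega$ to be random signed words of a binary linear code, so that the number of samples is the code length $\ell$. They state that $(1+\epsilon)$ optimal error needs $O(k\log(k/\epsilon)/\epsilon^2)$ samples when the dual distance exceeds 4, and $O(k/\epsilon)$ samples when it exceeds about $k$.

The intuition in [1] rests on a different parameter. Codewords are far apart, and the authors regard the resulting low coherence as a main reason why codes sketch well. They also suggest that any linear code will do in practice. Their theorems, however, make no use of the minimum distance. We ask whether the ability to correct a constant fraction of errors already makes a code a good sketch.

Earlier results do not cover this case. Random codewords obey the Marchenko–Pastur law at dual distance 5, and may violate it at dual distance 4 [3]. Random subsets of a tight frame are well conditioned when the coherence tends to zero at a suitable rate, such as $O(1/\log N)$ [4], [5]. A code of constant relative distance only has constant coherence, and we will see that it can need $\Omega(k^2)$ samples to be a subspace embedding of small distortion. Recent work replaces embeddings by one-sided subspace injections [6], [8], but that property alone does not give relative error [7].

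### Our Contribution

Fix $\eta<1$, and let $q\ge2$ be the least integer with $(2q-1)\eta\ge1$. The notation $\tilde O$ hides a constant and a power of $\log\ell$, both depending on $\eta$. We prove that every linear code with dual distance at least 3, coherence at most $\eta$ and $N\ge2n$ words succeeds with

$$\ell=\tilde O\big(k/\epsilon+k^2/N^{1-1/q}\big)$$

samples (Theorem 12). Dual distance 3 only says that no coordinate is identically zero or repeated.

Two families of codes, both of dual distance at least 4, limit any further improvement. The first has coherence at most $1/2$ and fails at length proportional to $k^2/\sqrt N$ (Theorem 2). The second has coherence $1/(2q-1)$ and fails at length proportional to $k^{2q/(2q-1)}$ (Theorem 3). Both lose rank on an input of rank $k$, so they give no approximation factor at all. Thus no constant bound on the coherence guarantees a nearly linear length for all $n$, whereas every constant bound below 1 does so for $n\ge k^2$.

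The main step of the proof splits a random set of codewords into small clusters with nearly orthogonal spans. Clusters are defined by angles between spans, which lets us tolerate clusters that are badly conditioned. The auxiliary tools are known: the arguments behind the Plotkin and Johnson bounds [13], the deletion bound for hard-core models, and decoupling by a random partition [16]. Separating heavy from light rows follows [9] (see also [8]), and our choice of heavy rows is a variant of the leverage score reduction in [10].

*Outline.* Section II gives the definitions. Section III constructs the codes and proves the lower bounds. Section IV proves the upper bound, and Section V discusses the choice of a code.

## II. Preliminaries

### A. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $A_k$ for a best rank-$k$ approximation of $A$. For a finite set $T$ of vectors, $\Gamma_T$ is its Gram matrix and $P_T$ is the orthogonal projector onto its real span. We put $\Lambda=\lceil\log_2\ell\rceil$, where $\ell\geq 2$.

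We use two matrix inequalities. First, for fixed $d_1\times d_2$ matrices $Y_i$ and independent random signs $\varepsilon_i$, integrating [11, Theorem 1.5] gives

$$\mathbb E\Big\|\sum\varepsilon_iY_i\Big\|^2\le O(\ln(d_1+d_2))\Big(\Big\|\sum Y_iY_i^\top\Big\|+\Big\|\sum Y_i^\top Y_i\Big\|\Big).\tag{1}$$

The second is Tropp's Chernoff bound in its adapted form [11], [12].

**Lemma 1.** *Let $Y_1,\dots,Y_t$ be an adapted sequence of positive semidefinite $d\times d$ matrices with $\|Y_i\|\le R$. Suppose $\mathbb E[Y_i\mid\mathrm{past}]\preceq\bar Y_i$ for deterministic $\bar Y_i$ with $\|\sum\bar Y_i\|\le\mu$. Then*

$$\mathbb E\operatorname{tr}\exp\Big(\sum Y_i/R\Big)\le d\exp(2\mu/R),\qquad \mathbb E\Big\|\sum Y_i\Big\|\le2\mu+R\ln d.$$

*Proof.* We have $\log\mathbb E[\exp(Y_i/R)\mid\mathrm{past}]\preceq2\bar Y_i/R$. For fixed symmetric $X$, [11, Corollary 3.3] gives $\mathbb E\operatorname{tr}\exp(X+Y)\le\operatorname{tr}\exp(X+\log\mathbb E\exp Y)$. Apply this to the terms from last to first. The second bound follows by Jensen's inequality. ∎

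### B. Error Correcting Codes

Let $\mathcal C$ be a binary linear $[\ell,r]$ code and $N=2^r$. We identify a codeword $c$ with the unit vector $\ell^{-1/2}((-1)^{c_1},\dots,(-1)^{c_\ell})^\top$, and write $\mathcal X$ for the set of these vectors. The *coherence* is the largest $|\langle x,x'\rangle|$ over distinct $x,x'\in\mathcal X$. It is at most $\eta$ exactly when all nonzero weights lie between $(1-\eta)\ell/2$ and $(1+\eta)\ell/2$.

If the dual distance is at least 3, the coordinates of a random codeword are uniform and pairwise independent. Hence

$$\sum_{x\in\mathcal X}xx^\top=\frac N\ell I,\qquad\text{and so } N\ge\ell.\tag{2}$$

### C. Sampling Matrix and Algorithm

The subsampled code matrix $\Omega\in\mathbb R^{n\times\ell}$ of [1] has rows $\varepsilon_ix_i^\top$. Here $x_1,\dots,x_n$ are drawn uniformly from $\mathcal X$ without replacement, and the $\varepsilon_i$ are independent random signs.

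Given $A$ with $n$ columns, the algorithm computes an orthonormal basis $Q$ of the range of $A\Omega$ and returns $\hat A_k=Q(Q^\top A)_k$. This is the best Frobenius approximation of rank at most $k$ with columns in that range [15, Section 4.1].

## III. Construction of Codes and Lower Bounds

We say that a code *fails at rank* $k\le N$ if $k$ random distinct codewords are linearly dependent over $\mathbb R$ with probability at least $0.9$. In that event, for $k\le n\le N$, the input $A=[I_k\ \ 0]$ satisfies $A_k=A$ but $\hat A_k\ne A$.

It is convenient to keep each codeword independently with probability $p=k/(2N)$. By Chebyshev's inequality, this sample has at most $k$ elements except with probability $1/(Np)$. It can then be completed to a uniform $k$-set. So it is enough to find a dependency in this sample, at a loss of $1/(Np)$ in probability.

### A. A Product Construction

A set $B\subset\mathbb F_2^r$ defines the code with words $(\langle m,b\rangle)_{b\in B}$, for $m\in\mathbb F_2^r$. The *bias* of $m$ is $|B|^{-1}\sum_{b\in B}(-1)^{\langle m,b\rangle}$. If the largest absolute bias of a nonzero $m$ is below 1, then the code has dimension $r$ and that number is its coherence.

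Both families have the form $B_0\times B_1$, where

$$B_1=\{(y,y^3):y\in\mathbb F_{2^h}\setminus\{0\}\}\times\mathbb F_2^u .$$

They share three properties.

- Biases multiply, so the coherence of the product is the larger of the two coherences. That of $B_1$ is at most $(2^{h/2+1}+1)/(2^h-1)$, by the Carlitz–Uchiyama bound [13].
- The dual distance is at least 4. Indeed, the points are distinct and nonzero, and $y_1+y_2+y_3=0$ implies $y_1^3+y_2^3+y_3^3=y_1y_2y_3\ne0$.
- A real dependency among the words $m_1,\dots,m_t$ of the code of $B_0$ gives a dependency among the words $(m_1,\zeta),\dots,(m_t,\zeta)$, for every message $\zeta$ of the code of $B_1$.

### B. Codes with Many Rectangles

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $N=2^r$, and let $\nu$ be a power of two with $4\le\nu\le\sqrt N/64$. There is an $[\ell,r]$ code with $N/(44\nu)\le\ell\le N/(32\nu)$, dual distance at least 4 and coherence at most $1/2$, which fails at every rank $k\le N$ with $\ell\le c\,k^2/\sqrt N$.*

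As $\nu$ varies, $\ell$ takes every order of magnitude from $\sqrt N$ to $N$.

*Proof.* Write $\nu=2^a$. Take $h=6$, $u=r-2a-12$ and

$$B_0=\{(y,0),\,(0,y):y\in\mathbb F_2^a\setminus\{0\}\}.$$

Then $\ell=126(\nu-1)2^u$ lies in the stated range. A nonzero message of $B_0$ has bias $\frac12(1-\frac1{\nu-1})$ or $-\frac1{\nu-1}$, and $B_1$ has coherence at most $17/63$. So the coherence is at most $1/2$.

View the messages $(m_1,m_2,\zeta)$ as the cells of $N/\nu^2$ grids of size $\nu\times\nu$, one grid for each $\zeta$. Within a grid, each coordinate of the codeword depends only on $m_1$ or only on $m_2$. Therefore the alternating sum of the four corners of any rectangle is zero.

Let $X$ count the rectangles whose corners are all sampled, and put $\omega^4=N\nu^2p^4$. Then $\mathbb EX=N\nu^{-2}\binom\nu2^2p^4\ge\omega^4/8$. A rectangle shares two corners with at most $4\nu$ others, and one corner with at most $4\nu^2$ others. Hence

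$$\Pr(X=0)\le\frac{1+4\nu p^2+4\nu^2p^3}{\mathbb EX}\le\frac8{\omega^4}+\frac{32}{N\nu p^2}+\frac{32}{Np}.$$

Here $N\nu p^2\ge\omega^2$ and $Np\ge\omega$. Finally, $\omega^4\ge k^4/(176^2\ell^2N)\ge(176c)^{-2}$, which is as large as we wish when $c$ is small. ∎

These codes are also poor subspace embeddings. Two words that agree in $(m_1,\zeta)$ have inner product at least $1/3$, and there are only $N/\nu\le44\ell$ such classes. By the birthday bound, the distortion on the first $k$ coordinates is at least $1/3$ with probability $0.9$, unless $\ell=\Omega(k^2)$.

### C. Codes with Many Simplices

**Theorem 3.** *Fix an integer $q\ge2$ and $\rho>0$. There are $c>0$ and $\rho'\in(0,\rho]$ such that the following holds for all large $r$. Some $[\ell,r]$ code with $\ell=\rho'N$, dual distance at least 4 and coherence $1/(2q-1)$ fails at every rank $k\le N$ with $\ell\le c\,k^{2q/(2q-1)}$.*

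*Proof.* Let $B_0$ consist of the vectors in $\mathbb F_2^{2q-2}$ of weight $q-1$ or $q$. Append one bit that brings the weight to $q$, and then a zero. This identifies $B_0$ with the balanced words of length $2q$, up to complementation.

Extend a nonzero message by a zero and then a parity bit. Its inner products with $B_0$ are unchanged, and its weight becomes $2i$ with $1\le i\le q-1$. Since the weight is even, its bias is its average over all balanced words. By symmetry, we may instead fix the balanced word and average over messages of weight $2i$. Expanding $(1+t)^q(1-t)^q$ shows that the bias is

$$(-1)^i\binom qi\Big/\binom{2q}{2i}.$$

Consecutive absolute values have ratio $(2i+1)/(2q-2i-1)$, which increases with $i$. So the maximum occurs at $i=1$ and $i=q-1$, where it is $1/(2q-1)$.

Fix $h$ so that $B_1$ has smaller coherence than this and $2^{-h}\le\rho$. Then $\rho'=\ell/N\le\rho$ does not depend on $u$. Every $b\in B_0$ satisfies

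$$1+\sum_{i=1}^{2q-2}(-1)^{b_i}+(-1)^q(-1)^{b_1+\dots+b_{2q-2}}=0,$$

which is a dependency among $2q$ distinct codewords. The product code therefore contains $N/4^{q-1}$ disjoint dependent sets of size $2q$. The probability that none is entirely sampled is at most $\exp(-Np^{2q}/4^{q-1})$. When $c$ is small, $Np^{2q}=k^{2q}/(4^qN^{2q-1})$ is large, and so is $Np$. ∎

### D. Dependence on the Accuracy

The need for $\Omega(k/\epsilon)$ samples is known; see [14] for sharp lower bounds on the randomized SVD. We include the usual example for completeness.

**Lemma 4.** *For any code, if $n\ge4\ell$ and $n>k$, some $A$ satisfies $\|A-\hat A_k\|_F^2\ge(1+\frac k{6\ell})\|A-A_k\|_F^2>0$ with probability at least $1/2$.*

*Proof.* Let $t=n/\ell$. Let $A$ be diagonal, with the first $k$ entries equal to $\sqrt{1+t}$ and the rest equal to 1. Let $c_1,\dots,c_k$ be the eigenvalues of the leading $k\times k$ block of the projector onto the range of $\Omega$. The rows of $\Omega$ are exchangeable, so the average of the $c_i$ is at most $2/t$ with probability at least $1/2$.

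The corresponding block for $A\Omega$ has eigenvalues $(1+t)c_i/(1+tc_i)$. By convexity,

$$\|A-\hat A_k\|_F^2\ge n-k+t\sum_i\frac{1-c_i}{1+tc_i}\ge n-k+\frac{tk}6 .$$

Since $\|A-A_k\|_F^2=n-k$, the claim follows. ∎

## IV. Analysis

### A. Setup

Fix $\eta\in(0,1)$ and $q=\lceil(1+\eta)/(2\eta)\rceil$. Throughout this section, the code has dual distance at least 3, and

$$1\le k\le n\le N/2,\qquad 0<\epsilon\le1,\qquad\ell\ge C\Lambda^Ck/\epsilon .$$

We also assume one of the following.

- **(a)** The coherence is at most $\eta$, and $\ell\ge C\Lambda^Ck^2/N^{1-1/q}$. In this case put $j=q-1$ and $M=2q$.
- **(b)** The minimum distance is at least $(1-\eta)\ell/2$, and $N\ge C\Lambda^Ck^2$. In this case put $j=1$ and $M=2$.

In both cases, distinct codewords satisfy $\langle x,x'\rangle\le\eta$. Define

$$g=1-(2j-1)\eta>0,\quad\alpha=\eta+\frac g{2j},\quad\gamma=\frac g3,\quad\tau=\Lambda^{-2},\quad s=k\Lambda^7.$$

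Constants depend only on $\eta$, and $o(1)$ refers to $\ell\to\infty$, uniformly in the other parameters. The constant $C$ is chosen last. Since $\ell\ge C$, we may assume that $\ell$ is large.

### B. Small Sets of Codewords

**Lemma 5.**

1. *If $1\le|T|\le j$, then $\lambda_{\min}(\Gamma_T)\ge1-(j-1)\eta$.*
2. *In a set of at most $M-1$ codewords, each is at distance at least $g/2$ from the span of the others.*
3. *There is a constant $C_0\ge1$ such that, for each orthogonal projector $P$ of rank $d$, at most $C_0^d$ codewords satisfy $\|Px\|^2\ge\alpha$.*

*Proof.* Parts 1 and 2 are trivial in case (b). In case (a), part 1 is Gershgorin's theorem.

For part 2, it suffices to show that $D=\|\sum_{i\le t}w_ix_i\|\ge g/2$ whenever $t\le M-1$ and $\max|w_i|=1$. After reordering and absorbing signs into the $x_i$, we have $w_1=1$ and $0\le w_i\le1$. Taking the inner product with $x_1$ gives $D\ge1-\eta\sum_{i>1}w_i$. If $t\le M-2$, this is at least $1-(M-3)\eta=g$.

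If $t=M-1$, put $\delta=\sum_i(1-w_i)$, so that $D\ge g-\eta(1-\delta)$. Since $t$ is odd, every coordinate of $\sum x_i$ has magnitude at least $\ell^{-1/2}$. The triangle inequality gives $D\ge1-\delta$. Therefore $D\ge g-\eta D$, which proves part 2.

For part 3, put $\beta=\alpha-\eta$. Cover the unit ball in the range of $P$ by $(6/\sqrt\beta)^d$ balls of radius $\sqrt\beta/2$. Suppose that $t$ of the codewords in question project into the same ball. Any two of them have $\langle Px,Px'\rangle\ge\eta+\beta/2$, so their components orthogonal to $P$ have inner product at most $-\beta/2$. The sum of these components has squared norm at most $t-t(t-1)\beta/2$. Hence $t\le1+2/\beta$. ∎

The parity argument in part 2 is the reason that the exponent changes only at coherence $1/3,1/5,1/7,\dots$

### C. Clusters

Call nonempty sets $S,T\subset\mathcal X$ *adjacent* if $\|P_SP_T\|>\tau$. Suppose that at most $\Lambda$ sets $S_i$ are pairwise non-adjacent, and that $y_i\in\operatorname{span}S_i$. Then

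$$\Big\|\sum y_i\Big\|^2\ge(1-\Lambda^{-1})\sum\|y_i\|^2,\qquad\text{and hence}\qquad P_{\bigcup S_i}\preceq(1-\Lambda^{-1})^{-1}\sum P_{S_i}.\tag{3}$$

**Definition.** The *linked* sets are those generated by the following rules.

1. A singleton is linked.
2. The union of two disjoint adjacent linked sets is linked.
3. If $S$ is linked, $x\notin S$ and $\|P_Sx\|^2\ge\alpha$, then $S\cup\{x\}$ is linked.

The *excess* of a linked set is the largest number of uses of rule 3 in a derivation of it. A linked set is *bad* if it has more than $\Lambda$ elements, or if it has at least $M$ elements and excess at least $j$. A linked set is *good* if it has no bad subset.

Rule 3 is a special case of rule 2. We record it separately because, by Lemma 5, it leaves very few choices for $x$.

**Lemma 6.** *If $T\subset\mathcal X$ has no bad subset and $1\le|T|\le\Lambda$, then $\lambda_{\min}(\Gamma_T)\ge\gamma^{2|T|}$.*

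*Proof.* We show that some $x\in T$ is at distance at least $\gamma$ from the span of the others. Induction then gives $\det\Gamma_T\ge\gamma^{2|T|-2}$. Since $\operatorname{tr}\Gamma_T=|T|$, the product of all eigenvalues but the least is at most $3\le\gamma^{-2}$, and the lemma follows.

Suppose there is no such $x$. By Lemma 5, $|T|\ge M>j$. Start with $R_1=T$. While $|R_i|>j$, let $S_i$ be a largest linked subset of $R_i$ with $|S_i|\le|R_i|-j$, and put $R_{i+1}=R_i\setminus S_i$. We obtain a partition

$$T=S_1\cup\dots\cup S_a\cup J,\qquad|J|=j.$$

By maximality, the $S_i$ are pairwise non-adjacent. For $i<a$ we have $|S_i|+1\le|R_i|-j$, so maximality also shows that no single element of $J$ is adjacent to $S_i$. Call $S=S_a$ the main set, and call the other $S_i$ side sets.

We claim that some $x\in J$ has $\|P_Sx\|^2\ge\alpha$. Otherwise, (3) gives $\|P_{T\setminus J}x\|^2\le\alpha+o(1)$ for all $x\in J$. By Lemma 5, the Gram matrix of the vectors $(I-P_{T\setminus J})x$, $x\in J$, then has least eigenvalue at least

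$$1-(j-1)\eta-j\alpha-o(1)=g/2-o(1)\ge\gamma^2 .$$

This puts each $x\in J$ at distance at least $\gamma$ from the span of $T\setminus\{x\}$, contrary to our supposition.

Move such an $x$ from $J$ to $S$, using rule 3. Then merge side sets into $S$ for as long as one is adjacent to it. The main and side sets are again pairwise non-adjacent, and no element of $J$ is adjacent to a remaining side set. So the argument can be repeated until $J$ is empty.

Now $S$ has excess at least $j$. Since it is not bad, $|S|\le M-1$. By Lemma 5 and (3), each $x\in S$ is at distance at least $(g/2)\sqrt{1-\Lambda^{-1}}\ge\gamma$ from the span of $T\setminus\{x\}$. This is a contradiction. ∎

Let $t_{a,e}$ be the number of linked sets that have size $a$, excess at least $e$, and no bad proper subset. Let $\mathcal G_{a,e}$ be the family of good sets among them.

Adding a fixed codeword acts on $\mathcal X$ by an orthogonal map, and these maps act transitively. Every codeword therefore lies in equally many members of $\mathcal G_{a,e}$. Lemma 6 and (2) give

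$$\sum_{T\in\mathcal G_{a,e}}P_T\preceq\gamma^{-2a}\sum_{T\in\mathcal G_{a,e}}\sum_{x\in T}xx^\top\preceq\gamma^{-2a}\,\frac{a\,t_{a,e}}\ell\,I.\tag{4}$$

**Lemma 7.** *There is a constant $c_1\ge1$ such that, for $a\ge1$ and $0\le e\le j$,*

$$t_{a,e}\le N\,(\Lambda^{c_1}N/\ell)^{a-1}(\ell/N)^e.$$

*Proof.* We have $t_{1,0}=N$, and $t_{1,e}=0$ for $e>0$. A counted set of size $a\ge2$ is a union of two good sets, so we may assume $a\le2\Lambda$.

Consider the last step of a derivation of largest excess. If it uses rule 2, let $S$ be the larger part and let $b$ be the size of the smaller part. By (4), the number of $T\in\mathcal G_{b,e'}$ adjacent to $S$ is at most

$$\tau^{-2}\sum_{T\in\mathcal G_{b,e'}}\operatorname{tr}(P_SP_T)\le\Lambda^6\gamma^{-2b}\,t_{b,e'}/\ell .$$

If it uses rule 3, there are at most $C_0^a$ choices for the new element. Thus

$$t_{a,e}\le\frac{\Lambda^6}\ell\sum_{1\le b\le a/2}\ \sum_{e'=0}^e\gamma^{-2b}\,t_{b,e'}\,t_{a-b,e-e'}+C_0^a\,t_{a-1,e-1}.$$

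The last term is omitted when $e=0$, because rule 2 then covers all cases. We claim that

$$t_{a,e}\le N(\Lambda^8N/\ell)^{a-1}\,\gamma^{-2a\log_2a}\,(C_0^a\ell/N)^e .$$

We use induction on $a$ and the inequality $b+b\log_2b+(a-b)\log_2(a-b)\le a\log_2a$, valid for $b\le a/2$. Each of the at most $(j+1)\Lambda$ terms of the double sum contributes at most $\Lambda^{-2}$ times the claimed bound. The last term contributes at most $\Lambda^{-8}$ times that bound. This proves the claim.

Finally, $\gamma^{-2a\log_2a}C_0^{aj}\le\Lambda^{O(a-1)}$ for $2\le a\le2\Lambda$. ∎

**Lemma 8 (Splitting a random set).** *With probability $1-o(1)$, a uniform $s$-subset of $\mathcal X$ has a partition $T_1,T_2,\dots$ with the following properties. Each part has at most $\Lambda$ elements and no bad subset, and*

$$\Big\|\sum y_t\Big\|^2\ge\frac12\sum\|y_t\|^2\qquad\text{for all }y_t\in\operatorname{span}T_t .$$

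*Proof.* The conclusion passes to subsets. So we may work with a sample that keeps each codeword independently with probability $p=2s/N$, since it has at least $s$ elements with probability $1-o(1)$.

Put $z=p/(1-p)\le4s/N$ and $\kappa=4s\Lambda^{c_1}/\ell$. For large $C$, our assumptions give

$$\kappa\le\Lambda^{-5},\qquad s\kappa^{M-1}(\ell/N)^j\le\Lambda^{-1}.$$

Indeed, up to a factor $\Lambda^{O(1)}$, the second expression is $k^{2q}/(\ell^qN^{q-1})$ in case (a) and $k^2/N$ in case (b).

By Lemma 7, $z^at_{a,e}\le4s\kappa^{a-1}(\ell/N)^e$. Counting minimal bad sets, we see that the sample contains a bad set with probability at most

$$\sum_{a>\Lambda}4s\kappa^{a-1}+\sum_{a\ge M}4s\kappa^{a-1}(\ell/N)^j=o(1).$$

Moreover, (4) gives

$$\sum_{T\text{ good}}z^{|T|}P_T\preceq\frac{4s}\ell\sum_{a\ge1}a\gamma^{-2a}\kappa^{a-1}I\preceq\kappa I.\tag{5}$$

*The law of the clusters.* Every subset of $\mathcal X$ has a unique partition into pairwise non-adjacent linked sets, which we call its *clusters*. Existence follows by merging adjacent parts, starting from singletons. For uniqueness, induction on rule 2 shows that each linked subset lies within one part of any such partition.

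Colour each cluster of the sample red or blue by a fair coin. Each coloured family of pairwise non-adjacent linked sets then has probability $(1-p)^N\prod_T(z^{|T|}/2)$. Deleting a member leaves another such family. Consequently:

> (∗) Given the presence or absence of any other coloured sets, a fixed coloured set $T$ is a cluster with probability at most $z^{|T|}/2$.

We may thus apply Lemma 1 to sums over clusters, revealing the coloured sets one at a time. Let $K$ be the sum of $P_S$ over the good blue clusters. By (5), $\mathbb E\|K\|\le2\kappa+\ln\ell\le2\Lambda$.

*One cluster against the rest.* For a good cluster $T$, let $\rho_T=\sum_S\|P_SP_T\|^2$, summed over the other good clusters. Condition on $T$ being a cluster of a given colour. Every term is at most $\tau^2$. By (∗) and (5), the conditional means have upper bounds summing to at most $\kappa\operatorname{tr}P_T\le\tau^2$. Lemma 1 with $d=1$ gives $\Pr(\rho_T>\Lambda^{-3})\le\exp(2-\Lambda)$.

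The expected number of clusters is at most $2s\le\ell$, and $\ell\exp(-\Lambda)=o(1)$. So the event $\mathcal E$ that $\rho_T\le\Lambda^{-3}$ for all good clusters has probability $1-o(1)$. This event does not depend on the colours.

*All clusters together.* Form $U$ by placing orthonormal bases of the spans of the good clusters side by side. Let $U_{\rm r}$ and $U_{\rm b}$ be its red and blue parts. Then

$$\|U_{\rm r}^\top U_{\rm b}\|^2=\Big\|\sum_{T\text{ good red cluster}}K^{1/2}P_TK^{1/2}\Big\|.$$

On $\mathcal E$, each term has norm at most $\rho_T\le\Lambda^{-3}$. Condition on the blue clusters, and apply Lemma 1 to those good red sets for which $\|K^{1/2}P_TK^{1/2}\|\le\Lambda^{-3}$. This yields

$$\mathbb E\,\mathbf 1_{\mathcal E}\|U_{\rm r}^\top U_{\rm b}\|^2\le2\kappa\,\mathbb E\|K\|+\Lambda^{-3}\ln\ell=o(1).$$

Each off-diagonal block of $U^\top U$ has a red row index and a blue column index with probability $1/4$. Hence $\|U^\top U-I\|$ is at most four times the average of $\|U_{\rm r}^\top U_{\rm b}\|$ over colourings. With probability $1-o(1)$, therefore, all clusters are good and $\|U^\top U-I\|\le1/2$. ∎

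### D. Heavy and Light Rows

Let the columns of $V\in\mathbb R^{n\times k}$ be the top $k$ right singular vectors of $A$. A subscript that is a set of indices selects those rows.

**Lemma 9.** *There is a partition $\{1,\dots,n\}=H\cup L$ with $|H|\le k\Lambda^5$ such that the rows $w_i^\top$ of*

$$W=V_L\Psi^{-1/2},\qquad\Psi=V_L^\top V_L+I/\ell,$$

*satisfy $\|w_i\|^2\le\Lambda^{-4}$. Moreover, $\|W\|\le1$ and $\|(I-WW^\top)V_L\|\le\ell^{-1/2}$.*

*Proof.* Start with $H$ empty. While some row violates the bound, move it to $H$ and recompute $W$. Each move multiplies $\det\Psi$ by $1-\|w_i\|^2\le\exp(-\Lambda^{-4})$. The determinant starts at $(1+1/\ell)^k$ and never falls below $\ell^{-k}$. So there are at most $k\Lambda^4\ln(\ell+1)\le k\Lambda^5$ moves. Finally, $W^\top W\preceq I$ and $(I-WW^\top)V_L=W\Psi^{-1/2}/\ell$. ∎

We call the rows in $H$ heavy and those in $L$ light. We generate $\Omega$ as follows. First draw a uniform $s$-subset of $\mathcal X$, called the *pool*. Draw the light codewords without replacement from outside the pool. Independently, draw the heavy codewords without replacement from inside it. By symmetry, $\Omega$ has the correct law.

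Since $s+n\le3N/4$, equation (2) gives, for $i\in L$,

$$\mathbb E[x_ix_i^\top\mid\text{the pool and any other light rows}]\preceq(4/\ell)I.\tag{6}$$

Let $\Pi$ be the projector onto the span of the pool. The pool is larger than $H$ so that a badly conditioned part is rarely used in full.

**Lemma 10 (Heavy rows).** *Fix a pool with the property in Lemma 8. There is a matrix $F$, determined by the pool and the heavy rows, with $F\Omega_H^\top=I$. For every fixed $y$, it satisfies $\mathbb E\|Fy\|^2\le4\|\Pi y\|^2$, where the expectation is over the heavy rows.*

*Proof.* Write $\Pi y=\sum y_t$ uniquely, with $y_t\in\operatorname{span}T_t$. Let $H_t$ be the set of heavy rows whose codewords lie in $T_t$. Define $(Fy)_{H_t}=(\Omega_{H_t}^\top)^\dagger y_t$. By Lemma 6, $F\Omega_H^\top=I$ and $\|Fy\|^2\le\sum_t\gamma^{-2|H_t|}\|y_t\|^2$.

Any $b$ given elements of the pool are all used with probability at most $(|H|/s)^b\le\Lambda^{-2b}$. Hence $\mathbb E\gamma^{-2|H_t|}\le(1+\gamma^{-2}\Lambda^{-2})^\Lambda\le2$. Now use $\sum\|y_t\|^2\le2\|\Pi y\|^2$. ∎

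Define

$$Z=\Omega_L^\top W,\qquad\Delta=\Omega_L(I-\Pi)\Omega_L^\top-I,\qquad E=W^\top\Delta W.$$

**Lemma 11 (Light rows).** *With probability $1-o(1)$, we have $\|E\|\le1/2$ and $\|\Pi Z\|\le1$. For every fixed $f\in\mathbb R^L$,*

$$\mathbb E\|\Pi\Omega_L^\top f\|^2\le\frac{4s}\ell\|f\|^2,\qquad\mathbb E\|W^\top\Delta f\|^2\le\frac{12s}\ell\|f\|^2 .$$

*Proof.* For $J\subset L$, put $Z^J=\sum_{i\in J}\varepsilon_ix_iw_i^\top$. Let $K$ be a matrix with $\ell$ columns and at most $\ell$ rows, determined by the pool and the rows in $L\setminus J$. Condition on these data and apply (1) to $KZ^J$. The two sums in (1) are

$$\sum_{i\in J}\|w_i\|^2Kx_ix_i^\top K^\top\qquad\text{and}\qquad\sum_{i\in J}\|Kx_i\|^2w_iw_i^\top .$$

Their terms have norm at most $\Lambda^{-4}\|K\|^2$. By (6) and Lemma 1, the conditional expectation of $\|KZ^J\|^2$ is at most

$$O(\Lambda)\Big(\frac{k+\operatorname{rank}K}\ell+\Lambda^{-3}\Big)\|K\|^2 .$$

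Recall that $s/\ell\le\Lambda^{-5}$. Taking $K=\Pi$ gives $\mathbb E\|\Pi Z\|^2=O(\Lambda^{-2})$. Taking $K=I$ gives $\mathbb E\|Z^J\|^2=O(\Lambda)$ for every $J$. Taking $K=(Z^{L\setminus J})^\top$ then gives $\mathbb E\|(Z^{L\setminus J})^\top Z^J\|^2=O(\Lambda^{-1})$.

Since the $x_i$ are unit vectors, $Z^\top Z-W^\top W$ is four times the average of $(Z^{L\setminus J})^\top Z^J$ over all $J\subset L$. The first assertion follows from $E=Z^\top Z-W^\top W-Z^\top\Pi Z$ and Markov's inequality.

Next, $\mathbb E\|\Pi\Omega_L^\top f\|^2=\sum f_i^2\,\mathbb E\|\Pi x_i\|^2\le4s\|f\|^2/\ell$. The diagonal entries of $\Delta$ are $-\|\Pi x_i\|^2$, so they contribute at most the same amount to $\mathbb E\|W^\top\Delta f\|^2$. The off-diagonal part of $W^\top\Delta f$ is

$$\sum_{i<i'}\varepsilon_i\varepsilon_{i'}\;x_i^\top(I-\Pi)x_{i'}\;(f_{i'}w_i+f_iw_{i'}).$$

Its terms are uncorrelated with one another and with the diagonal part. By (6) and $\sum\|w_i\|^2\le k$, its second moment is at most $8k\|f\|^2/\ell$. ∎

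### E. Error Bounds

**Theorem 12.** *For each $\eta\in(0,1)$ there is a constant $C$ such that the following holds, with $q=\lceil(1+\eta)/(2\eta)\rceil$ and $\Lambda=\lceil\log_2\ell\rceil$. Let $1\le k\le n$ and $0<\epsilon\le1$. Let $\Omega$ be the subsampled code matrix of a binary linear code with dual distance at least 3, with $N\ge2n$ words, and of length $\ell\ge C\Lambda^Ck/\epsilon$. Suppose that either*

*(a) the coherence is at most $\eta$ and $\ell\ge C\Lambda^Ck^2/N^{1-1/q}$, or*

*(b) the minimum distance is at least $(1-\eta)\ell/2$ and $N\ge C\Lambda^Ck^2$.*

*Then, for every real matrix $A$ with $n$ columns, with probability at least $0.9$,*

$$\|A-\hat A_k\|_F\le(1+\epsilon)\|A-A_k\|_F .$$

*Proof.* Let $\mathcal A$ be the event that the pool has the property in Lemma 8, that $\|E\|\le1/2$, and that $\|\Pi Z\|\le1$. It has probability $1-o(1)$, and it is determined by the pool and the light rows.

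On $\mathcal A$, we define a $k\times\ell$ matrix $G$ that estimates $V^\top u$ from $y=\Omega^\top u$. This matrix is used only in the analysis. Put

$$\hat u_L=W(I+E)^{-1}Z^\top(I-\Pi)y,\qquad\hat u_H=F(y-\Omega_L^\top\hat u_L),\qquad Gy=V^\top\hat u .$$

Let $\Theta=G\Omega^\top-V^\top$. Fix $u\in\mathbb R^n$, and write $u_L=W\zeta+f$, where $\zeta=W^\top u_L$ and $f=(I-WW^\top)u_L$. Since $I-\Pi$ annihilates the heavy codewords,

$$Z^\top(I-\Pi)\Omega^\top u=W^\top(I+\Delta)u_L=(I+E)\zeta+W^\top\Delta f .$$

With $\xi=(I+E)^{-1}W^\top\Delta f$, we get $\hat u_L-u_L=W\xi-f$ and $\hat u_H-u_H=F(\Omega_L^\top f-Z\xi)$. Therefore

$$\Theta u=V_H^\top F(\Omega_L^\top f-Z\xi)+V_L^\top W\xi-V_L^\top f .$$

The vector $\Omega_L^\top f-Z\xi$ is determined by the pool and the light rows, so Lemma 10 applies to it. On $\mathcal A$ we have $\|\Pi Z\xi\|\le\|\xi\|\le2\|W^\top\Delta f\|$. Lemma 9 gives $\|V_L^\top f\|\le\ell^{-1/2}\|u\|$. With Lemma 11, these bounds yield

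$$\mathbb E\,\mathbf 1_{\mathcal A}\|\Theta u\|^2\le O(s/\ell)\,\|f\|^2+3\|u\|^2/\ell.\tag{7}$$

Let $R=A-A_k=A(I-VV^\top)$. Apply (7) to the columns of $V$, for which $\|f\|^2\le1/\ell$. Apply it also to the rows of $R$, for which $\|f\|\le\|u\|$. We obtain

$$\mathbb E\,\mathbf 1_{\mathcal A}\|\Theta V\|_F^2=O(k/\ell),\qquad\mathbb E\,\mathbf 1_{\mathcal A}\|\Theta R^\top\|_F^2=O(s/\ell)\|R\|_F^2 .$$

For $C\ge8$ we have $s/\ell\le\epsilon/\Lambda$. So, with probability $1-o(1)$, the event $\mathcal A$ holds, $\|\Theta V\|\le1/2$, and $\|\Theta R^\top\|_F^2\le\epsilon\|R\|_F^2/4$.

In that case put $G'=(I+\Theta V)^{-1}G$. Then $G'\Omega^\top V=I$. Since $RV=0$, we also have $G'\Omega^\top R^\top=(I+\Theta V)^{-1}\Theta R^\top$. The matrix

$$\tilde A=A\Omega G'^\top V^\top=A_k+R\Omega G'^\top V^\top$$

has rank at most $k$, and its columns lie in the range of $A\Omega$. Using $RV=0$ again,

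$$\|A-\hat A_k\|_F^2\le\|A-\tilde A\|_F^2=\|R\|_F^2+\|G'\Omega^\top R^\top\|_F^2\le(1+\epsilon)\|R\|_F^2 .\qquad∎$$

## V. Choice of Error Correcting Codes

Since $N\ge\ell$, the length condition in (a) holds whenever $\ell^{2-1/q}\ge C\Lambda^Ck^2$. So $\tilde O(k/\epsilon+k^{2q/(2q-1)})$ samples suffice for every $N\ge2n$. Lemma 4 and Theorem 3 show that both terms are needed. For $\eta\ge1/2$, Theorem 2 also matches the dependence on $N$, over the whole range of $N$ from order $k^{4/3}$ to order $k^2$. Table I summarizes these results.

**Table I.** Samples that suffice in addition to $k/\epsilon$, up to polylogarithmic factors, for dual distance at least 3 and $N\ge2n$.

| Coherence bound $\eta$ | For a given $N$ | Worst case over $N$ (tight) | $k/\epsilon$ alone suffices once |
|---|---|---|---|
| $[1/2,\,1)$ | $k^2/N^{1/2}$ (tight) | $k^{4/3}$ | $N\ge k^2$ |
| $[1/3,\,1/2)$ | $k^2/N^{1/2}$ | $k^{4/3}$ | $N\ge k^2$ |
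| $[1/5,\,1/3)$ | $k^2/N^{2/3}$ | $k^{6/5}$ | $N\ge k^{3/2}$ |
| $[1/7,\,1/5)$ | $k^2/N^{3/4}$ | $k^{8/7}$ | $N\ge k^{4/3}$ |

Case (b) allows words of very large weight, and its condition on $N$ is also necessary up to logarithms. A code containing the all-one word consists of $N/2$ pairs $\{x,-x\}$. By the birthday bound, it fails once $k$ exceeds a constant multiple of $\sqrt N$.

## VI. Conclusion

For linear codes of dual distance at least 3 and with at least $2n$ words, a constant relative distance can replace the dual distance assumption of [1], at the cost of polylogarithmic factors, once the code has somewhat more than $k^2$ words. For smaller codes, short linear dependencies impose a polynomial loss. We determined its worst case exponent for every fixed coherence bound, and its dependence on the size of the code for coherence bounds in $[1/2,1)$.

Three points remain open. We do not know whether the logarithmic factors are needed. For $\eta<1/2$, the dependence on $N$ in Theorem 12 may not be optimal. Finally, the upper bound uses spare codewords and does not cover $n\le N<2n$.
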